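# Democratic Maximin Shares for Any Number of Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the allocation of indivisible goods to $k$ groups of agents with additive utilities, where the members of a group share one bundle. Suksompong showed that no positive fraction of the maximin share can be guaranteed to every agent, even for two groups of three. We ask instead for a guarantee to a constant fraction of each group, independent of the numbers of groups, agents and goods. The best approximation ratio for which this is possible is exactly $1/2$. A ratio $\alpha<1/2$ can be given to a $(1-2\alpha)/(3-2\alpha)$ fraction of each group, and the ratio $1/2$ to a small constant fraction. No larger ratio can be guaranteed to more than a $1/(2k-1)$ fraction. As $k\to\infty$, we also show that the members of each group can receive on average $1/2-o(1)$ of their maximin shares, counting nobody above her full share. The constant $1/2$ is again optimal.

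## 1 Introduction

The *maximin share* of Budish [3] is the utility that an agent can secure by dividing the goods into as many bundles as there are recipients and taking the worst one. When the recipients are individuals with additive utilities, everyone can be given a constant fraction of this share [8].

Suksompong [14] extended the notion to recipients that are groups, such as families or departments, whose members enjoy the same goods but value them differently. Here a positive approximation already fails for two groups of three agents. One response is to compute the share with more bundles, but the number required grows with the group sizes [10]. Another, raised at the end of [14], is to satisfy only a fraction of each group.

Segal-Halevi and Suksompong [13] developed the second idea under the name *democratic fairness*. For two groups of any size, they gave half of the maximin share to half of each group. For $k$ groups, their guarantee is $1/k$ of the share to a $1/k$ fraction of each group. They also showed that a third of each group can receive one of their $k$ best goods, and that this fraction cannot exceed $k/(2k-1)$. It remained unknown how much of the maximin share a constant fraction of each group can receive.

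The last of these results is related to judicious partitions. Bollobás and Thomason conjectured that the vertices of every $k$-uniform hypergraph can be split into $k$ classes, each meeting a $k/(2k-1)$ fraction of the edges. After partial results such as [6], the conjecture was recently proved [7]. In our terms, it concerns groups that all have the same distribution of preferences. When the groups differ, each class is judged by a different hypergraph.

### 1.1 Our Results

In Section 3, we show that a constant fraction of every group can be guaranteed $\alpha$ times their maximin share if and only if $\alpha\le 1/2$. The algorithm fills bags with goods taken in random order. Its analysis rests on a packing lemma that lets us examine each group as if the other groups were absent.

In Section 4, we obtain optimal constants as $k\to\infty$. Every group can reach an average satisfaction of $1/2-o(1)$. Likewise, a $1/2-o(1)$ fraction of every group can receive one of their $k$ best goods, which asymptotically closes the gap between $1/3$ and $k/(2k-1)$ in [13]. Table 1 summarizes the guarantees.

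| Part of the maximin share | Number of groups | Best fraction $h$ of each group |
|---|---|---|
| At least $\alpha$, $0<\alpha<1/2$ | any $k$ | $h\ge\frac{1-2\alpha}{3-2\alpha}$ (Theorem 1) |
| At least $1/2$ | any $k$ | $h\ge10^{-5}$ (Theorem 2) |
| At least $\alpha>1/2$ | any $k$ | $h\le\frac1{2k-1}$, with equality if $\alpha\le\frac k{2k-1}$ (Propositions 1, 2) |
| More than $\alpha$, $0\le\alpha<1/2$ | $k\to\infty$ | $h\ge\frac{1-2\alpha}{2-2\alpha}-o(1)$, tight for $\alpha=0,\frac13,\frac14,\frac15,\dots$ (Corollary 1) |

**Table 1.** Guarantees for additive utilities. They hold for all group sizes and any number of goods.

## 2 Preliminaries

There is a finite set $G$ of goods, and there are $k$ nonempty groups $A_1,\dots,A_k$. Each agent $a$ has a nonnegative additive utility function $u_a$. An allocation gives disjoint bundles to the groups, and any leftover goods may be assigned arbitrarily. We write $S+g$ for $S\cup\{g\}$.

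**Definition 1.** The *maximin share* of agent $a$ is
$$\mathrm{MMS}_a=\max_{(B_1,\dots,B_k)}\ \min_j u_a(B_j),$$
where the maximum is over partitions of $G$ into $k$ bundles. Her *satisfaction* with a bundle $S$ is $\min\{1,u_a(S)/\mathrm{MMS}_a\}$. An agent with $\mathrm{MMS}_a=0$ has satisfaction 1 and counts as meeting every maximin requirement.

When proving maximin guarantees, we may assume that the instance is *normalized*: every agent has a partition of $G$ into $k$ bundles of value exactly 1. Indeed, if $|G|<k$, all shares are zero. Otherwise, replace each agent whose share is zero by one whose share is positive, scale all shares to 1, and lower utilities as necessary. A guarantee for the new instance carries over to the original one. In a normalized instance, $u_a(G)=k$ and every good is worth at most 1.

Deleting one good and one group does not decrease the share of any remaining agent, since $k-1$ of her bundles stay intact. This reduction is standard [2].

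## 3 Any Number of Groups

### 3.1 Ratios Above $1/2$: No Constant Fraction

We begin with the upper bounds. The following construction interpolates between examples from [13].

**Proposition 1.** *Let $t\ge2$ be an integer and $r=\lfloor (k-1)/(t-1)\rfloor$. There is an instance with $k$ groups such that, in every allocation, some group has both of the following properties:*

- *at most a $(k-r)/(2k-1)$ fraction of its agents receive more than $1/t$ of their maximin share;*
- *its average satisfaction is at most $k/(2k-1)$.*

*Proof.* Take $2k-1$ goods and a utility vector with $k-r$ entries equal to 1, $rt$ entries equal to $1/t$, and all other entries zero. This is possible because $k+r(t-1)\le 2k-1$. Each group has $2k-1$ agents, one for each cyclic shift of the vector. Every maximin share is 1. Some group receives at most one good, and this group has both properties. ∎

For $t=2$, the fraction is $1/(2k-1)$. For $t>k$, every agent values exactly $k$ goods, and at most a $k/(2k-1)$ fraction of some group receive one of them. The first of these bounds is attained.

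**Proposition 2.** *Every instance has an allocation in which at least a $1/(2k-1)$ fraction of each group receive at least $k/(2k-1)$ of their maximin share.*

*Proof.* Let $h=1/(2k-1)$ and $\alpha=k/(2k-1)$. A group accepts a set if at least an $h$ fraction of its agents value it at $\alpha$ or more. In each round, take an inclusion-minimal set of remaining goods that some remaining group accepts, give it to that group, and remove the group.

A single good is worth at most $1\le 2\alpha$. A larger minimal set is the union of two sets that no remaining group accepts. In either case, less than a $2h$ fraction of any remaining group value the allocated set above $2\alpha$. After at most $k-1$ rounds, at least a $1-2h(k-1)=h$ fraction of each remaining group therefore value the remaining goods at no less than $k-2\alpha(k-1)=\alpha$. So the next round is always possible. ∎

### 3.2 Approximation via Random Bag Filling

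Let $W$ be a set of goods, and let $\mathcal F_1,\dots,\mathcal F_\ell$ be families of subsets of $W$. All families in this paper are closed under taking supersets. We use a random-order version of the familiar bag-filling procedure (see, e.g., [5]).

> **Algorithm 1.** Order $W$ uniformly at random. For $i=1,\dots,\ell$, open an empty bag, add the next unused good as long as the bag is not in $\mathcal F_i$, and then close the bag. Fail if a good is needed and none is left.

For the analysis, let each good of $W$ *ring* at the times of an independent Poisson process of rate 1. Let $W_t$ be the set of goods that have rung by time $t$. The *hitting time* of a family $\mathcal F$ is $T=\inf\{t:W_t\in\mathcal F\}$, and its *cost* is $\mathbb E T$. The cost is finite if $W\in\mathcal F$, and otherwise $T=\infty$.

The next lemma is proved by counting permutations in the manner of Lubell [9]. For other inequalities on families without disjoint representatives, see [4].

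**Lemma 1.** *If $\mathcal F_i$ has cost $\mu_i$, then Algorithm 1 fails with probability at most $\sum_i(1-e^{-\mu_i})$. In particular, there are pairwise disjoint sets $S_i\in\mathcal F_i$ if either*

*(a) $\sum_i\mu_i\le1$, or*

*(b) $\ell\ge2$ and $\mu_i\le1/(\ell-\frac12)$ for all $i$.*

*Proof.* Let $N=|W|$, and consider an order on which the algorithm fails. The algorithm asks for a good $N+1$ times. At each request, record the index $i$ of the open bag and the sequence $s$ of goods in it. These $N+1$ pairs are distinct, and in each of them the set of goods in $s$ is not in $\mathcal F_i$.

A fixed pair $(i,s)$ is recorded for at most $(N-|s|)!$ orders. To see this, delete $s$ from such an order. We can recover the original order by running the algorithm on what remains until bag $i$ is opened, and inserting $s$ at that point. Hence
$$\Pr[\text{failure}]\le\sum_i\sum_{S\notin\mathcal F_i}\frac{|S|!\,(N-|S|)!}{(N+1)!}.$$
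The summand equals $\int_0^1x^{|S|}(1-x)^{N-|S|}\,dx$. Let $T_i$ be the hitting time of $\mathcal F_i$. With $x=1-e^{-t}$, the inner sum becomes
$$\int_0^\infty e^{-t}\Pr[W_t\notin\mathcal F_i]\,dt=\mathbb E\big[1-e^{-T_i}\big]\le1-e^{-\mu_i},$$
where the last step is Jensen's inequality.

The resulting bound is less than 1 in case (a) because $1-e^{-\mu}<\mu$ for $\mu>0$. It is less than 1 in case (b) because $1/(\ell-\frac12)<\ln\frac{\ell}{\ell-1}$. ∎

We estimate costs with two standard facts. The first is a form of the "new better than used" property from reliability theory [1].

**Lemma 2.** *Let $\theta$ be a stopping time for the rings of the goods in $W$ and possibly of further goods.*

*(a) If $T$ is the hitting time of a family of finite cost, then $\mathbb E(T-\theta)_+\le\Pr[\theta<T]\cdot\mathbb ET$.*

*(b) Let $\varphi$ be a monotone set function with $\varphi(\emptyset)=0$. If $\sum_{g\in W}\big(\varphi(W_t+g)-\varphi(W_t)\big)\ge\rho>0$ for all $t<\theta$, then $\rho\,\mathbb E\theta\le\mathbb E\varphi(W_\theta)$.*

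*Proof.* The rings after $\theta$ form a fresh copy of the process, and the family is reached no later than when these rings alone reach it. This gives (a). The sum in (b) is the expected rate of increase of $\varphi(W_t)$. Apply optional stopping at $\min\{\theta,t\}$ and let $t\to\infty$. ∎

**Theorem 1.** *Let $0<\alpha<1/2$. Every instance has an allocation in which at least a $\frac{1-2\alpha}{3-2\alpha}$ fraction of each group receive at least $\alpha$ times their maximin share.*

*Proof.* Let $h=(1-2\alpha)/(3-2\alpha)$. We use induction on $k$, the case $k=1$ being trivial. Let $\mathcal F_i$ consist of the sets worth at least $\alpha$ to at least an $h$ fraction of $A_i$. If some $\mathcal F_i$ contains a singleton, give that good to $A_i$ and apply induction. Otherwise, by Lemma 1(b) with $W=G$, it suffices to show that every $\mathcal F_i$ has cost at most $1/(k-\frac12)$.

Suppose that $\mathcal F_i$ has hitting time $T$ and cost $\mu>1/(k-\frac12)$. The cost is finite because $G\in\mathcal F_i$. Fix $a\in A_i$, and call a good *big* if it is worth at least $\alpha$ to her. Let $\sigma$ be the first time at which $u_a(G_t)\ge\alpha$, and let $\theta=\min\{\sigma,T\}$. Define
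$$x_a=\Pr[\sigma<T],\qquad y_a=\Pr[\text{the good ringing at time }T\text{ is big for }a].$$
The set collected just before $T$ is not in $\mathcal F_i$, and neither is any singleton. So the averages of $x_a$ and of $y_a$ over $A_i$ are both less than $h$.

Lemma 2(a) gives $\mu=\mathbb E\theta+\mathbb E(T-\sigma)_+\le\mathbb E\theta+x_a\mu$. Before $\theta$, the goods that have not rung are worth more than $k-\alpha\ge k-\frac12$ to $a$. Lemma 2(b) now yields
$$\mathbb E\,u_a(G_\theta)\ge(k-\tfrac12)(1-x_a)\mu\ge1-x_a.\tag{1}$$

Let $B$ be the event that the good ringing at time $\theta$ is big. Then $\Pr[B]\le x_a+y_a$. We have $u_a(G_\theta)\le1+\alpha$ on $B$, and $u_a(G_\theta)\le2\alpha$ otherwise. Together with (1), this gives
$$1-2\alpha\le x_a+(1-\alpha)(x_a+y_a).$$
Averaging over $A_i$, we obtain $1-2\alpha<(3-2\alpha)h$, a contradiction. ∎

Once the maximin partitions are known, the allocation can be found in expected polynomial time. Indeed, with $\ell\ge2$ groups left after the singleton reductions, one run of Algorithm 1 succeeds with probability at least $1-\ell(1-e^{-1/(\ell-1/2)})=\Omega(1/\ell^2)$. Computing the partitions with Woeginger's approximation scheme [15] costs an arbitrarily small constant in $\alpha$.

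### 3.3 Half of the Maximin Share

The bound of Theorem 1 vanishes at $\alpha=1/2$ because two goods worth just under $1/2$ can overshoot the target by almost $1/2$. However, a maximin bundle with two such goods also contains smaller goods that complete either one. These smaller goods arrive in time with constant probability.

**Lemma 3.** *Consider an agent in a normalized instance with $k\ge4$, and let $\sigma$ be the first time at which her utility $u(G_t)$ is at least $1/2$. With probability at least $2\cdot10^{-4}$, either $u(G_\sigma)\le5/6$ or the good ringing at time $\sigma$ is worth at least $1/2$.*

*Proof.* Call a good *medium* if its value lies in $(1/3,1/2)$. The desired event holds whenever the good ringing at $\sigma$ is not medium. Each of the agent's $k$ bundles contains at most two medium goods. Let $0<z_1\le\dots\le z_k$ be the total values of the non-medium goods in these bundles. Put $j=\lfloor k/4\rfloor$ and $\delta=\min\{z_j,1/2\}$.

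Let $\tau$ be the first time by which non-medium goods of total value at least $\delta$ have rung. Let $\varphi(S)$ be the sum of $\min\{u(g),\delta\}$ over the non-medium goods of $S$. Then $\varphi(G)\ge(k-j+1)\delta$, while $\varphi(G_t)<\delta$ before $\tau$ and $\varphi(G_\tau)\le2\delta$. Lemma 2(b) gives $\mathbb E\tau\le2/(k-j)\le8/(3k)$. There are at most $2k$ medium goods, and they ring independently of $\tau$. By Jensen's inequality,
$$\Pr[\text{no medium good rings before }\tau]\ge\mathbb Ee^{-2k\tau}\ge e^{-16/3}.\tag{2}$$
If $\delta=1/2$, we are done.

Otherwise, each of the first $j$ bundles has two medium goods, and each of these $2j$ goods is worth more than $1/2-\delta$. Fix one of them, $g$. If $g$ first rings at time $t$, the goods that rang earlier have expected value at most $kx$, where $x=1-e^{-t}$ is uniform on $[0,1]$. By Markov's inequality, they are worth at most $1/3$ with probability at least
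$$\int_0^{1/(3k)}(1-3kx)\,dx=\frac1{6k}.$$
These events are disjoint for different $g$, so one of them occurs with probability at least $j/(3k)\ge1/21$.

When it occurs, the value collected, including $g$, is at most $5/6$. Apply (2) to the subsequent rings. With probability at least $e^{-16/3}$, the value reaches $1/2$ before any further medium good rings. In that case the good ringing at $\sigma$ is $g$ or is not medium, and the desired event holds. Finally, $e^{-16/3}/21>2\cdot10^{-4}$. ∎

**Theorem 2.** *Every instance has an allocation in which at least a $10^{-5}$ fraction of each group receive at least half of their maximin share. For any ratio above $1/2$, no positive fraction independent of $k$ can be guaranteed.*

*Proof.* The upper bound is Proposition 1 with $t=2$.

For the lower bound, Proposition 2 covers $k\le3$. For $k\ge4$, follow the proof of Theorem 1 with $\alpha=1/2$ and $h=10^{-5}$. Inequality (1), the bound on $\Pr[B]$ and the bounds on the averages of $x_a$ and $y_a$ remain valid.

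Let $C$ be the event of Lemma 3 for agent $a$. We have $u_a(G_\theta)\le3/2$ on $B$, and $u_a(G_\theta)\le1$ outside $B$. On $C\setminus B$, either $u_a(G_\sigma)\le5/6$ or $\theta<\sigma$, so $u_a(G_\theta)\le5/6$. Therefore
$$u_a(G_\theta)\le1-\tfrac16\mathbf 1_C+\tfrac23\mathbf 1_B.$$
With (1), this gives $\Pr[C]\le10x_a+4y_a$. Averaging over $A_i$ yields $2\cdot10^{-4}<14h$, a contradiction. ∎

## 4 Large Number of Groups

We now show that the bound $k/(2k-1)$ of Section 3.1 is asymptotically attained.

**Theorem 3.** *For every $\varepsilon>0$ there is $k_0$ such that every instance with $k\ge k_0$ groups, of any sizes, has*

*(a) an allocation in which the average satisfaction in each group is at least $1/2-\varepsilon$;*

*(b) if $|G|\ge k$, an allocation in which at least a $1/2-\varepsilon$ fraction of each group receive one of their $k$ best goods.*

*In neither statement can $1/2-\varepsilon$ be replaced by a number above $k/(2k-1)$.*

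**Corollary 1.** *Fix $0\le\alpha<1/2$. As $k\to\infty$, a $\frac{1-2\alpha}{2-2\alpha}-o(1)$ fraction of each group can be guaranteed more than $\alpha$ times their maximin share. This is asymptotically optimal for $\alpha=0$ and for $\alpha=1/t$ with any integer $t\ge3$.*

*Proof.* If an $h$ fraction of a group have satisfaction above $\alpha$, its average satisfaction is at most $h+(1-h)\alpha$. So Theorem 3(a) gives $h\ge(1/2-\varepsilon-\alpha)/(1-\alpha)$. For fixed $t$, the fraction in Proposition 1 tends to $(t-2)/(2t-2)$, which is the claimed value at $\alpha=1/t$. For $\alpha=0$, use $t>k$. ∎

### 4.1 Reduction to Random Lists

A *list* is a random subset $L$ of the goods. Its *coverage function* is $f(S)=\Pr[L\cap S\ne\emptyset]$, and we write $f(g)$ for $f(\{g\})$. We will prove the following statement.

**Theorem 4.** *For every $\varepsilon>0$ there is $k_0$ such that the following holds for $k\ge k_0$. If each of the lists $L_1,\dots,L_k$ always has $k$ goods, then there are disjoint sets $S_1,\dots,S_k$ with $f_i(S_i)\ge1/2-\varepsilon$ for all $i$, where $f_i$ is the coverage function of $L_i$.*

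*Proof of Theorem 3, given Theorem 4.* The upper bounds are in Section 3.1. For (a), normalize the instance. To draw $L_i$, choose a uniformly random agent of $A_i$, and from each of her $k$ bundles choose one good with probability equal to its value. Given the agent $a$, the list meets $S$ with probability at most $\min\{1,u_a(S)\}$. Hence $f_i(S)$ is at most the average satisfaction of $A_i$ with $S$. For (b), let $L_i$ consist of the $k$ best goods of a uniformly random agent of $A_i$. ∎

The same reduction can be applied to earlier results. With the protocol of [13], it gives average satisfaction $1/3$, which yields nothing for ratios above $1/3$. When all groups have the same distribution of utilities, the weighted theorem of [7] gives $k/(2k-1)$. Our proof uses neither result.

### 4.2 Bags with Seeds

Placing a suitable good in each bag in advance lowers the cost of filling the bags. For a single list, the next lemma and Lemma 1 give a weaker form of the theorem in [7], and we claim no novelty for that consequence. What we need is the cost left unused when $c<1/2$.

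**Lemma 4.** *Let $L\subseteq W$ be a list that always has at least $d$ goods, and let $0<c<1$. There is a set $Z\subseteq W$ of size $d$ such that the families*
$$\mathcal F_z=\{S\subseteq W\setminus Z:\ f(S+z)\ge c\},\qquad z\in Z,$$
*have total cost less than $c/(1-c)$.*

*Proof.* Let all goods of $W$ ring. Start with $I=\emptyset$, and whenever a good $g$ rings, add it to $I$ if $f(I+g)<c$. The final set $I$ always satisfies $f(I)<c$.

Fix any set $Z$ of size $d$. Let $T_z$ be the hitting time of $\mathcal F_z$, and let $\Lambda=\sum_z\mathbb ET_z$. Let $\theta$ be the first time at which some $z\in Z$ rings before $T_z$, and let $p=\Pr[\theta<\infty]$. If $\theta<\infty$, then $I$ meets $Z$. Indeed, if it does not meet $Z$ just before $\theta$, then it is contained in $(W\setminus Z)_\theta$, so $f(I+z)<c$ and $z$ is added.

If $\Lambda=\infty$, then some $T_z$ is always infinite and $p=1$. Otherwise, count the rings of each $z$ up to time $\min\{T_z,\theta\}$. Almost surely, the total count is 1 if $\theta<\infty$ and 0 otherwise. Since each good rings at rate 1, we get $p=\sum_z\mathbb E\min\{T_z,\theta\}$. By Lemma 2(a),
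$$\Lambda=p+\sum_z\mathbb E(T_z-\theta)_+\le p+p\Lambda.$$
Thus $I$ meets $Z$ with probability at least $\Lambda/(1+\Lambda)$.

If $\Lambda\ge c/(1-c)$ for every $Z$, then $I$ meets every set of size $d$ with probability at least $c$. Drawing $L$ independently of $I$ gives $\mathbb Ef(I)\ge c$, a contradiction. ∎

The unused cost can be spent on bags without seeds.

**Lemma 5.** *Let $L\subseteq W$ always have at least $d$ goods, and let $c=1/2-\eta$ with $0<\eta<1/2$. Suppose that $H\subseteq Z\subseteq W$, $|H|<d$, $|Z|\le d$, and $f(g)\le c$ for all $g\in Z\setminus H$. Then the family $\{S\subseteq W\setminus Z:f(S)\ge c\}$ has cost at most $\frac1{2\eta(d-|H|)}$.*

*Proof.* If $f(S)<c$, then
$$\sum_{g\in W\setminus H}\big(f(S+g)-f(S)\big)=\mathbb E\big[|L\setminus H|\cdot\mathbf 1_{L\cap S=\emptyset}\big]\ge(1-c)(d-|H|).$$
The goods of $Z\setminus H$ contribute at most $c(d-|H|)$ to this sum. Apply Lemma 2(b) on $W\setminus Z$ with $\varphi=f$ and $\rho=2\eta(d-|H|)$. ∎

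For the rest of Section 4, fix $0<\varepsilon<1/2$ and put
$$c=\tfrac12-\varepsilon,\qquad c'=\tfrac12-\tfrac\varepsilon2.$$
Note that $(1-\varepsilon)c'\ge c$ and $c'/(1-c')<1-\varepsilon$. A good is *heavy* for a list if $f(g)\ge c$.

**Lemma 6.** *Suppose that no good is heavy for $L$. Let $d\ge1$, and let $X$ be a set with $\Pr[|L\cap X|\ge d]\ge1-\varepsilon$. Then $X$ can be partitioned into $d+\lfloor\varepsilon^2d\rfloor$ sets, each of coverage at least $c$.*

*Proof.* Let $f'$ be the coverage function of $L\cap X$ conditioned on $|L\cap X|\ge d$. Then $f\ge(1-\varepsilon)f'$, so $f'(g)\le c'$ for every good. Lemma 4, applied to $f'$ and $c'$, gives a seed set $Z$ and $d$ families of total cost less than $1-\varepsilon$. By Lemma 5 with $H=\emptyset$, the family $\{S\subseteq X\setminus Z:f'(S)\ge c'\}$ costs at most $1/(\varepsilon d)$. Add $\lfloor\varepsilon^2d\rfloor$ copies of it and apply Lemma 1(a). Once the seeds are included, every bag has $f'\ge c'$ and hence $f\ge c$. Distribute the leftover goods arbitrarily. ∎

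### 4.3 Instances Without Heavy Goods

We serve the groups one at a time from small random samples, in the spirit of the semi-random method [12]. A reserve takes care of the few groups whose samples are poor. A random reserve is also used in [10].

**Lemma 7.** *There is $K=K(\varepsilon)$ with the following property. If $k\ge K$, each of $L_1,\dots,L_k$ always has at least $k$ goods, and no good is heavy for any of them, then there are disjoint sets $S_j$ with $f_j(S_j)\ge c$.*

*Proof.* Trim the lists to size exactly $k$. Put
$$\delta=\varepsilon^2/10,\qquad d=\lceil20/(\varepsilon\delta^3)\rceil,\qquad D=d+\lfloor\varepsilon^2d\rfloor\ge(1+5\delta)d.$$
Choose $K$ so that every $k\ge K$ satisfies
$$D\le\delta k,\qquad e^{D/(\delta^2k)}-1\le\varepsilon\delta^3/20,\qquad ke^{-\delta k/8}<\varepsilon/2.$$
Let $M=(1+\delta)k$ and $\beta_j=1/(M-j+1)$.

Place each good in a reserve $R$ independently with probability $\delta$. The other goods are *available*. For $j=1,\dots,k$, proceed as follows.

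1. Form $X_j$ by sampling each available good independently with probability $D\beta_j\le1$.
2. Call group $j$ *lucky* if $\Pr_{L_j}[|L_j\cap X_j|<d]\le\varepsilon$. If it is lucky, split $X_j$ into $D$ parts using Lemma 6. Otherwise, split it arbitrarily into $D$ possibly empty parts.
3. Give a uniformly random part to group $j$. The other parts remain available.

Every lucky group obtains coverage at least $c$. We show that most groups are lucky.

Given the earlier steps, an available good is allocated in step $j$ with probability exactly $\beta_j$. Two distinct available goods are both allocated with probability at most $(D\beta_j)^2/D$. They therefore both remain available with probability at most
$$1-2\beta_j+D\beta_j^2\le(1-\beta_j)^2\Big(1+\frac D{(M-j)^2}\Big).$$
We have $\prod_{i<j}(1-\beta_i)=(M-j+1)/M$ and $M-j\ge\delta k$. With $\pi=(1-\delta)D/M$, it follows for distinct goods $g,g'$ that
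$$\Pr[g\in X_j]=\pi,\qquad\Pr[g,g'\in X_j]\le\pi^2e^{D/(\delta^2k)}.$$

For a fixed set $Q$ of $k$ goods, $|Q\cap X_j|$ thus has mean $m=k\pi\ge(1-2\delta)D\ge(1+2\delta)d$. Its variance is at most $m+m^2\varepsilon\delta^3/20$. Since $m-d\ge\delta m$, Chebyshev's inequality gives
$$\Pr[|Q\cap X_j|<d]\le\frac1{\delta^2}\Big(\frac1d+\frac{\varepsilon\delta^3}{20}\Big)\le\frac{\varepsilon\delta}{10}.$$
Average this over $Q=L_j$. By Markov's inequality, group $j$ is unlucky with probability at most $\delta/10$. Hence, with probability at least $3/5$, at most $\delta k/4$ groups are unlucky.

By the Chernoff bound, $\Pr[|Q\cap R|<\delta k/2]\le e^{-\delta k/8}$. Markov's inequality and a union bound show that, with probability greater than $1/2$,
$$\Pr_{L_j}[|L_j\cap R|<\delta k/2]\le\varepsilon\quad\text{for all }j.$$

Fix an outcome in which both events hold. If $S\subseteq R$ and $f_j(S)<c$, then with probability at least $1-c-\varepsilon=1/2$ the list $L_j$ misses $S$ and has at least $\delta k/2$ goods in $R$. Consequently,
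$$\sum_{g\in R}\big(f_j(S+g)-f_j(S)\big)\ge\delta k/4.$$
By Lemma 2(b), the family $\{S\subseteq R:f_j(S)\ge c\}$ costs at most $4/(\delta k)$. Lemma 1(a) now serves all unlucky groups from $R$. ∎

### 4.4 General Instances

Handing out heavy goods may leave too few groups for Lemma 7. In that case we build bags for the average of all groups and trade them for heavy goods.

*Proof of Theorem 4.* Let $K$ be as in Lemma 7, and let $k\ge2K/\varepsilon^3$. Take a maximal matching between groups and goods that are heavy for them. Let $H$ be the set of matched goods and $U$ the set of unmatched groups. Every good that is heavy for a group in $U$ lies in $H$. Every list has at least $k-|H|=|U|$ goods outside $H$. If $|U|\ge K$, apply Lemma 7 to the lists $L_i\setminus H$ for $i\in U$, and we are done.

Suppose that $|U|<K$. Let $U_1$ consist of the groups in $U$ with at least $(1-\varepsilon/4)k$ heavy goods, and let $U_2=U\setminus U_1$. Let $L$ be the list of a group chosen uniformly among all $k$ groups. Its coverage function is $\bar f=\frac1k\sum_jf_j$.

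Apply Lemma 4 to $L\setminus H$ with $d=|U_1|$ and threshold $c'$. This gives a seed set $Z\subseteq G\setminus H$ and $|U_1|$ families on $G\setminus(H\cup Z)$ of total cost less than $1-\varepsilon$.

For $i\in U_2$, let $H_i\subseteq H$ be its set of heavy goods. Since $|H\cup Z|\le k$ and $k-|H_i|>\varepsilon k/4$, we can apply Lemma 5 with $d=k$ to the sets $H_i\subseteq H\cup Z$. It shows that
$$\{S\subseteq G\setminus(H\cup Z):f_i(S)\ge c\}$$
costs at most $2/(\varepsilon^2k)$. These families together cost at most $2K/(\varepsilon^2k)\le\varepsilon$.

By Lemma 1(a), and after adding the seeds, we obtain disjoint bags $B_i\subseteq G\setminus H$ for $i\in U$ such that
$$f_i(B_i)\ge c\quad(i\in U_2),\qquad\bar f(B_i)\ge c+\varepsilon/2\quad(i\in U_1).$$
Each group in $U_2$ takes its bag.

Now consider $i\in U_1$. Since coverage never exceeds 1, at least $\varepsilon k/2$ groups $j$ satisfy $f_j(B_i)\ge c$. Moreover, at least $(1-\varepsilon/4)k$ groups are matched to goods that are heavy for $i$. So at least $\varepsilon k/4\ge K$ groups have both properties, and we can choose a distinct such group $j(i)$ for each $i\in U_1$.

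Give $B_i$ to $j(i)$, and give the good matched with $j(i)$ to $i$. All other matched groups keep their goods. Every group now has coverage at least $c$. ∎

## 5 Conclusion and Future Work

We have shown that, for additive utilities, $1/2$ is the exact maximin approximation ratio that can be guaranteed to a constant fraction of each of arbitrarily many groups. We have also determined the optimal average satisfaction as the number of groups grows.

Several questions remain. Our constant at ratio $1/2$ is very small, and we have not tried to optimize it. Proposition 1 with $t=3$ shows that it cannot exceed $1/4$, which may be the true value. Next, Theorem 3 holds only for large $k$. We do not know whether $k/(2k-1)$ is attainable for every $k$. A positive answer would extend [7] to $k$ different hypergraphs and close the gap between $3/5$ and $2/3$ that [13] leaves for two groups.

Finally, Lemma 1 assumes nothing about the acceptable bundles except closure under supersets. It may therefore be useful for non-additive utilities and for other ways of aggregating a group's preferences, such as those studied for divisible goods in [11].
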